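\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{thmone}{Theorem 1}
\newcommand{\bD}{$\beta$D-Bayes}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\title{Differential Privacy of $\beta$-Divergence One Posterior Sampling\\
through a Single Reference Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A draw from a posterior distribution can be random enough to protect the people whose
data it was fitted to. Jewson, Ghalebikesabi and Holmes showed that, for a model density
bounded by $M$, one draw from the $\beta$-divergence posterior is
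$(2M^{\beta-1}/(\beta-1),0)$-differentially private. The usual proof bounds the
sensitivity of the loss, then a ratio of normalising constants, and then a ratio of
posterior densities. We give a three-sentence proof that needs none of these estimates:
whatever one record contains, the unnormalised posterior lies between a fixed measure and
a fixed multiple of it. The same proof covers classification and Gaussian regression even
when the integral term of the loss depends on the features, where a cancellation in the
original argument is unavailable. For arbitrary conditional densities we show that the
constant must be increased, and we find its sharp value. We also prove the accompanying
consistency theorem without a Bernstein--von Mises theorem.
\end{abstract}

\section{Introduction}

Parameter estimates computed from confidential records can reveal those records. An
analyst who publishes such an estimate relies on a privacy proof, and should be able to
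check that it applies to the model at hand. Let $D=\{D_i\}_{i=1}^n$ be a data set,
$f(\cdot;\theta)$ a model for one record, and $\tilde\theta(D)\in\Theta$ the published
estimate. Differential privacy (DP) limits how much its law can depend on one record.

\begin{definition}[Differential privacy, \cite{dwork}]
The estimator $\tilde\theta$ is $(\epsilon,0)$-DP if
$P(\tilde\theta(D)\in\A)\le e^{\epsilon}P(\tilde\theta(D')\in\A)$ whenever
$\A\subseteq\Theta$ is measurable and $D'$ is obtained from $D$ by replacing one record.
\end{definition}

One-posterior sampling (OPS) \cite{wang} takes $\tilde\theta(D)$ to be a single posterior
draw. Jewson et al.\ \cite{jewson} draw it from a generalised posterior built on the
$\beta$-divergence, called \bD. Their main theorem is that this draw is private as soon
as the model density is bounded. A second theorem shows that it is consistent.

In this paper, we simplify the proof of the privacy theorem. Existing arguments estimate
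how the posterior changes from $D$ to $D'$. We bound one posterior at a time, using the
fact that a record enters only through a factor between $1$ and $e^{\epsilon/2}$. The
existing proofs are already short, so the saving is modest. It comes from removing steps,
and it rests on a device known elsewhere in DP (see Section~\ref{sec:background}).

\paragraph{Contributions.}
\begin{itemize}
\item We prove the privacy theorem of \cite{jewson}, with the same hypothesis and
constant, in three sentences that use no lemma or cited result
(Theorem~\ref{thm:dp}; proof in Appendix~\ref{app:dp}).
\item We prove their consistency theorem directly from its assumptions
(Theorem~\ref{thm:cons}).
\item We treat conditional models, where the integral term of the loss can vary with the
record. The original constant holds in both examples of \cite{jewson}. It fails for
general bounded conditional densities, and we give the sharp replacement
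(Proposition~\ref{prop:cond}).
\end{itemize}

\section{Background and related work}\label{sec:background}

We first review the existing routes to the privacy theorem, summarised in
Table~\ref{tab:proofs}, and then the ideas that we borrow.

\paragraph{DP via the exponential mechanism}
McSherry and Talwar \cite{mcsherry} showed that if a loss changes by at most $c$ between
neighbouring data sets, then the unnormalised Gibbs density and its normalising constant
each change by a factor of at most $e^c$. Dimitrakakis et al.\ \cite{dimitrakakis}, Wang
et al.\ \cite{wang} and Foulds et al.\ \cite{foulds} give versions for Bayesian
posteriors. Jewson et al.\ \cite{jewson} follow this route after proving a sensitivity
lemma for their loss. Zhou and Liu \cite{zhou} recently refined the same decomposition
into R\'enyi bounds, for both replacement and removal of a record, by writing the ratio
of normalising constants as a posterior expectation.

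\paragraph{DP via bounded range}
Durfee and Rogers \cite{durfee} and Dong et al.\ \cite[Section 2.1]{dong} compare two
data sets at two outputs, so that the normalising constants cancel. This requires a bound
on a four-term difference of losses, followed by the implication from bounded range to DP.

\paragraph{DP via a reference distribution}
Distributions within a factor $e^{\epsilon/2}$ of a common reference are within a factor
$e^\epsilon$ of each other. This underlies the mollifiers of Husain et al.\ \cite{husain}
and the removal privacy of Erlingsson et al.\ \cite[Definition II.4]{erlingsson}. It is
also standard that a monotone score saves a factor of two in the exponential mechanism
when a record is added or removed; see \cite{dong}. These two observations are the closest
precedents for our proof. For \bD\ the reference can be read off from the formula for the
posterior, and both observations fit into one chain of inequalities.

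\begin{table}[ht]
\centering\small
\caption{Intermediate statements needed to pass from $0\le f\le M$ to privacy.}
\label{tab:proofs}
\begin{tabular}{lp{8.3cm}}
\toprule
\textbf{Route} & \textbf{Intermediate statements}\\
\midrule
Exponential mechanism \cite{mcsherry,jewson} &
sensitivity bound; bound on the ratio of normalising constants; pointwise bound on the
ratio of posterior densities\\
Bounded range \cite{durfee,dong} &
bound on a four-term difference; bound on a cross-ratio of densities; bounded range
implies DP\\
This paper & the unnormalised posterior lies between $\mu$ and $e^c\mu$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Posterior concentration}
Consistency is obtained in \cite{jewson} from the Bernstein--von Mises theorem of Miller
\cite[Theorem 4]{miller}. We compare the posterior mass far from the target with the mass
of a small ball around it. That method is due to Schwartz \cite{schwartz}, and Miller
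\cite[Theorems 2 and 3]{miller} uses it for generalised posteriors whose average loss
converges pointwise. We only carry it out under the assumptions made in \cite{jewson}.

\section{\texorpdfstring{\bD}{betaD-Bayes} one-posterior sampling through a reference
measure}

\paragraph{Generalised Bayesian updating}
Fix $\beta>1$ and a prior distribution $\pi$ on $\Theta$. Each $f(\cdot;\theta)$ is a
density with respect to a fixed measure $dz$ on the space of records, which may be
counting measure. All functions are assumed measurable. The $\beta$-divergence loss
\cite{basu} is
\begin{equation}\label{eq:loss}
\ell(z,\theta)=b(\theta)-u(z,\theta),\qquad
b(\theta)=\frac1\beta\int f(\bar z;\theta)^\beta\,d\bar z,\qquad
u(z,\theta)=\frac{f(z;\theta)^{\beta-1}}{\beta-1},
\end{equation}
and the \bD\ posterior \cite{bissiri,ghosh} is
\begin{equation}\label{eq:post}
\pi(d\theta\mid D)\propto\exp\Big\{-\sum_{i=1}^n\ell(D_i,\theta)\Big\}\,\pi(d\theta).
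\end{equation}

\paragraph{DP one-posterior sampling}
Privacy requires a single assumption on the model.

\begin{condition}[Bounded density]\label{cond:bound}
For some $0<M<\infty$, we have $f(z;\theta)\le M$ for all $z$ and $\theta$.
\end{condition}

Throughout, we write
\[
c=\frac{M^{\beta-1}}{\beta-1}.
\]
Since $\int f^\beta\le M^{\beta-1}$, the loss is bounded. Thus \eqref{eq:post} can be
normalised exactly when the prior can, and nothing is lost by taking the prior to be
proper.

Theorems~\ref{thm:dp} and~\ref{thm:cons} are Theorems 1 and 2 of \cite{jewson}. For the
first, we gather everything in \eqref{eq:post} except the factor $e^{u(D_j,\theta)}$ into
one measure $\mu$, and bound that factor by $1$ and $e^c$. For the second, the records
are drawn from a density $g$, and $\theta_*$ minimises $\int\ell(z,\theta)g(z)\,dz$. Its
hypothesis, Condition~\ref{cond:reg}, is that of \cite{jewson} and is recalled in
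Appendix~\ref{app:cond}.

\begin{theorem}[Privacy of a \bD\ draw]\label{thm:dp}
If Condition~\ref{cond:bound} holds, then releasing one draw from \eqref{eq:post} is
$(2c,0)$-DP.
\end{theorem}

\begin{theorem}[Consistency of a \bD\ draw]\label{thm:cons}
Suppose that Condition~\ref{cond:reg} holds, and let $\tilde\theta$ be a draw from
\eqref{eq:post}.
\begin{enumerate}
\item As $n\to\infty$, $\tilde\theta\to\theta_*$ in probability.
\item If $g=f(\cdot;\theta_0)$, then $\theta_*=\theta_0$, whatever the value of $\beta>1$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:interval}
The proof of Theorem~\ref{thm:dp} uses only that $\ell(z,\theta)=b(\theta)-u(z,\theta)$
with $0\le u\le c$. It therefore gives $(2c',0)$-DP for any loss with values in an
interval of length $c'$: take $b$ to be the upper endpoint. For log-likelihoods this is
the bound of \cite[Theorem 1]{wang}.
\end{remark}

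\paragraph{OPS for classification and regression}
When $z=(y,X)$ and only the label is modelled, the natural loss is
\begin{equation}\label{eq:condloss}
\ell((y,X),\theta)=\frac1\beta\int f(\bar y;X,\theta)^\beta\,d\bar y
-\frac{f(y;X,\theta)^{\beta-1}}{\beta-1}.
\end{equation}
If the integral does not depend on $X$, the proof of Theorem~\ref{thm:dp} applies
unchanged. It does depend on $X$ in logistic regression, so it cannot be cancelled between
two records as in the proof of \cite[Lemma 1]{jewson}. Remark~\ref{rem:interval}
nevertheless gives the constants stated in both examples of that paper, for somewhat
larger classes of models. For $a,t\ge0$, put
\begin{equation}\label{eq:phi}
\varphi_a(t)=\frac{t^\beta}{\beta}-\frac{a\,t^{\beta-1}}{\beta-1}.
\end{equation}
As $\varphi_a'(t)=t^{\beta-2}(t-a)$ for $t>0$, the unique minimiser of $\varphi_a$ is
$t=a$.

\begin{example}[Classification]
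Take any classifier with countably many labels, and let $q=f(y;X,\theta)$. Since
$q^\beta\le\sum_{\bar y}f(\bar y;X,\theta)^\beta\le1$,
\[
\frac1\beta\ \ge\ \ell((y,X),\theta)\ \ge\ \varphi_1(q)\ \ge\ \varphi_1(1)
=\frac1\beta-\frac1{\beta-1}.
\]
By Remark~\ref{rem:interval}, one draw is $(2/(\beta-1),0)$-DP.
\end{example}

\begin{example}[Gaussian regression]
Let $f(y;X,\theta)=\mathcal N(y;m(X,\theta),\sigma^2(X,\theta))$ with
$\sigma(X,\theta)\ge s>0$. The height of the mode is
$h=1/(\sqrt{2\pi}\,\sigma(X,\theta))\le M=1/(\sqrt{2\pi}\,s)$, and
$\int f^\beta\,d\bar y=h^{\beta-1}/\sqrt\beta$. Hence the loss lies in $h^{\beta-1}J$,
where
\[
J=\Big[\beta^{-3/2}-\frac1{\beta-1},\ \beta^{-3/2}\Big].
\]
Because $0\in J$, we have $h^{\beta-1}J\subseteq M^{\beta-1}J$, an interval of length $c$.
One draw is therefore $(2c,0)$-DP, even when the variance depends on the features.
\end{example}

\section{Extending the privacy to arbitrary conditional models}

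Both examples use more than an upper bound on the density. A general conditional model can
place a thin spike on the observed label and spread its remaining mass widely, which makes
the integral in \eqref{eq:condloss} almost vanish. At another feature value the same
integral can be as large as $M^{\beta-1}$. This variation has a privacy cost.

\begin{proposition}[Sharp privacy constants]\label{prop:cond}
Let $c_*=c+M^{\beta-1}/\beta$.
\begin{enumerate}
\item If $f(y;X,\theta)\le M$ for all $y,X,\theta$, then one draw from \eqref{eq:post}
with the loss \eqref{eq:condloss} is $(2c_*,0)$-DP.
\item For every $\beta>1$ and $M>0$, the constants $2c$ in Theorem~\ref{thm:dp} and
$2c_*$ in Part 1 are the smallest that hold for all the models and priors concerned.
\end{enumerate}
\end{proposition}

The number $c_*$ also appears in \cite[Lemma 2]{jewson}, as a bound on the variation of
the loss in $\theta$ that is used for Markov chain samplers. Proposition~\ref{prop:cond}
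shows that it governs exact sampling too, once the model is conditional. There is no
conflict with Theorem~\ref{thm:dp}, which concerns the loss \eqref{eq:loss} as defined in
\cite{jewson}, whose integral term is a function of $\theta$ alone.

\section{Discussion}

The privacy of \bD\ OPS follows from placing the unnormalised posterior between two
multiples of one measure. To apply the proof to a new model, it is enough to find an
interval containing the loss, after subtracting any function of $\theta$ alone. For
conditional densities this check matters, because the bound $f\le M$ guarantees only the
larger constant of Proposition~\ref{prop:cond}.

Like the theorems that we reprove, our results concern an exact posterior draw. The error
of an approximate sampler has to be accounted for separately. The sharpness statements are
worst-case ones, and a particular model and prior may be more private than they indicate.

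\begin{thebibliography}{99}\small
\bibitem{basu} A.~Basu, I.~R. Harris, N.~L. Hjort and M.~C. Jones. Robust and efficient
estimation by minimising a density power divergence. \emph{Biometrika}, 85:549--559, 1998.
\bibitem{bissiri} P.~G. Bissiri, C.~C. Holmes and S.~G. Walker. A general framework for
updating belief distributions. \emph{J. R. Stat. Soc. B}, 78:1103--1130, 2016.
\bibitem{dimitrakakis} C.~Dimitrakakis, B.~Nelson, Z.~Zhang, A.~Mitrokotsa and
B.~I.~P. Rubinstein. Differential privacy for Bayesian inference through posterior
sampling. \emph{J. Mach. Learn. Res.}, 18:1--39, 2017.
\bibitem{dong} J.~Dong, D.~Durfee and R.~Rogers. Optimal differential privacy composition
for exponential mechanisms and the cost of adaptivity. arXiv:1909.13830, 2019.
\bibitem{durfee} D.~Durfee and R.~Rogers. Practical differentially private top-$k$
selection with pay-what-you-get composition. \emph{NeurIPS}, 2019.
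\bibitem{dwork} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to
sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{erlingsson} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, S.~Song,
K.~Talwar and A.~Thakurta. Encode, shuffle, analyze privacy revisited: formalizations and
empirical evaluation. arXiv:2001.03618, 2020.
\bibitem{foulds} J.~Foulds, J.~Geumlek, M.~Welling and K.~Chaudhuri. On the theory and
practice of privacy-preserving Bayesian data analysis. \emph{UAI}, 2016.
\bibitem{ghosh} A.~Ghosh and A.~Basu. Robust Bayes estimation using the density power
divergence. \emph{Ann. Inst. Statist. Math.}, 68:413--437, 2016.
\bibitem{husain} H.~Husain, Z.~Cranko and R.~Nock. Integral privacy for sampling.
arXiv:1806.04819, 2018.
\bibitem{jewson} J.~Jewson, S.~Ghalebikesabi and C.~Holmes. Differentially private
statistical inference through $\beta$-divergence one posterior sampling. \emph{NeurIPS},
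2023. arXiv:2307.05194.
\bibitem{mcsherry} F.~McSherry and K.~Talwar. Mechanism design via differential privacy.
\emph{FOCS}, 2007.
\bibitem{miller} J.~W. Miller. Asymptotic normality, concentration, and coverage of
generalized posteriors. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{schwartz} L.~Schwartz. On Bayes procedures. \emph{Z. Wahrscheinlichkeitstheorie
verw. Gebiete}, 4:10--26, 1965.
\bibitem{wang} Y.-X. Wang, S.~E. Fienberg and A.~Smola. Privacy for free: posterior
sampling and stochastic gradient Monte Carlo. \emph{ICML}, 2015.
\bibitem{zhou} R.~Zhou and F.~Liu. On inherent privacy of posterior sampling: a unified
R\'enyi-divergence framework. arXiv:2610.19573, 2026.
\end{thebibliography}

\appendix
\section{Definitions and proofs}

\subsection{Assumptions for consistency}\label{app:cond}

Write $L_n(\theta)=n^{-1}\sum_{i=1}^n\ell(D_i,\theta)$. The following is Condition 3 of
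\cite{jewson}, which is taken from \cite[Theorem 4]{miller}. As in \cite{miller}, it is a
condition on a sequence of functions, and for random data it is understood to hold almost
surely. Only Theorem~\ref{thm:cons} uses it.

\begin{condition}[Local expansion and separation]\label{cond:reg}
The functions $L_n$ are real-valued on $\Theta=\mathbb R^p$, and the prior has a density
that is continuous and positive at $\theta_*$. There are points
$\hat\theta_n\to\theta_*$ such that $\Delta_n=L_n-L_n(\hat\theta_n)$ has the following
properties.
\begin{enumerate}
\item[(1)] $\Delta_n(\hat\theta_n+x)=\frac12x^TH_nx+R_n(x)$, where $H_n$ converges to a
positive definite matrix and, for some $K,\rho>0$, $|R_n(x)|\le K|x|^3$ whenever
$|x|<\rho$ and $n$ is large.
\item[(2)] $\liminf_n\inf_{|\theta-\hat\theta_n|\ge r}\Delta_n(\theta)>0$ for every $r>0$.
\end{enumerate}
\end{condition}

\subsection{Proofs}

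\subsubsection{Proof of Theorem \ref{thm:dp}}\label{app:dp}

\begin{thmone}[Privacy of a \bD\ draw]
If Condition~\ref{cond:bound} holds, then releasing one draw from \eqref{eq:post} is
$(2c,0)$-DP, where $c=M^{\beta-1}/(\beta-1)$.
\end{thmone}

\begin{proof}
Let $D$ and $D'$ agree outside record $j$, and put
$\mu(d\theta)=\exp\{-b(\theta)-\sum_{i\ne j}\ell(D_i,\theta)\}\,\pi(d\theta)$.
Whatever value $z$ that record takes, the unnormalised posterior is
$e^{u(z,\theta)}\mu(d\theta)$, which lies between $\mu$ and $e^c\mu$ because
$0\le f\le M$. Hence, for every measurable $\A$,
\[
\pi(\A\mid D)\ \le\ \frac{e^c\mu(\A)}{\mu(\Theta)}
\ =\ e^{2c}\,\frac{\mu(\A)}{e^c\mu(\Theta)}\ \le\ e^{2c}\,\pi(\A\mid D').\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:cons}}

\begin{proof}
For Part 1, fix a data sequence satisfying Condition~\ref{cond:reg}, fix $r>0$, and let
$\A=\{\theta:|\theta-\theta_*|\ge r\}$. Since $\hat\theta_n\to\theta_*$, property (2) with
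radius $r/2$ gives $\gamma>0$ such that $\Delta_n\ge2\gamma$ on $\A$ for large $n$.

By property (1), there is $C>0$ such that $\Delta_n(\hat\theta_n+x)\le C|x|^2$ for
$|x|<\rho$ and large $n$. Let $\B$ be the ball about $\theta_*$ of a radius $\tau>0$ with
$2\tau<\rho$ and $4C\tau^2\le\gamma$. For large $n$, every point of $\B$ is within $2\tau$
of $\hat\theta_n$, so $\Delta_n\le\gamma$ on $\B$. The assumption on the prior gives
$\pi(\B)>0$, and therefore
\[
\pi(\A\mid D)\le\frac{\int_\A e^{-n\Delta_n}\,d\pi}{\int_\B e^{-n\Delta_n}\,d\pi}
\le\frac{e^{-n\gamma}}{\pi(\B)}\longrightarrow0.
\]
Averaging over the data, bounded convergence gives $P(|\tilde\theta-\theta_*|\ge r)\to0$.

For Part 2, the expected loss at $\theta$ equals $\int\varphi_{g(z)}(f(z;\theta))\,dz$,
with $\varphi$ as in \eqref{eq:phi}. It is finite by H\"older's inequality, since
$b(\theta)$ and $b(\theta_0)$ are finite. For each $z$, the integrand is smallest exactly
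when $f(z;\theta)=g(z)$, and $\theta_0$ achieves this. The minimiser $\theta_*$ must then
satisfy $f(\cdot;\theta_*)=f(\cdot;\theta_0)$ almost everywhere, so almost surely
$\Delta_n(\theta_*)=\Delta_n(\theta_0)$ for all $n$. If $\theta_0\ne\theta_*$, taking
$r=|\theta_0-\theta_*|$ above gives
$2\gamma\le\Delta_n(\theta_0)=\Delta_n(\theta_*)\le\gamma$ for large $n$, a contradiction.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:cond}}

\begin{proof}
For Part 1, $0\le\int f^\beta\,d\bar y\le M^{\beta-1}$, so the loss lies in
$[-c,M^{\beta-1}/\beta]$. This interval has length $c_*$, and Remark~\ref{rem:interval}
applies.

For Part 2, take $n=1$, $\Theta=\{0,1\}$ and prior mass $t\in(0,1)$ at $0$. Suppose that
there are records $z_0,z_1$ and numbers $a,r$ such that $\ell(z_k,\theta)$ equals $a$ when
$\theta=k$ and $a+r$ otherwise. Then
\[
\frac{\pi(\{0\}\mid z_0)}{\pi(\{0\}\mid z_1)}
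=e^r\,\frac{t+(1-t)e^r}{te^r+1-t}\longrightarrow e^{2r}\qquad(t\to0),
\]
so no $\epsilon<2r$ is valid for all priors.

For the loss \eqref{eq:loss}, let $f(\cdot;0)$ and $f(\cdot;1)$ be uniform on disjoint
intervals of length $1/M$, with midpoints $z_0$ and $z_1$. This gives $r=c$.

For the loss \eqref{eq:condloss}, let $y\in\mathbb R$ and $X\in\{0,1\}$, and let $z_k$
have label $0$ and feature $k$. When $X\ne\theta$, let $f(\cdot;X,\theta)$ be uniform on
$[1,1+1/M]$, so that the loss at label $0$ is $M^{\beta-1}/\beta$. Fix
$0<\eta<\min(M,1/M)$. When $X=\theta$, let the density equal $M$ on $[-\eta/2,\eta/2]$,
equal $\eta$ on a disjoint interval of length $(1-M\eta)/\eta$, and vanish elsewhere. The
loss at label $0$ is then
\[
a=-c+\frac{M^\beta\eta+\eta^{\beta-1}(1-M\eta)}{\beta}\longrightarrow-c\qquad(\eta\to0).
\]
All these densities are bounded by $M$, and $r=M^{\beta-1}/\beta-a\to c_*$.
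\end{proof}

\end{document}
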